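# Fewest Link Deletions That Destroy Structural Controllability: The Approximation Exponent Is 2/3 under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness of a structurally controllable network can be measured by the least number of links whose deletion makes it uncontrollable. Computing this number is known to be NP-hard. This paper determines how well it can be approximated. For a system with $n$ states and optimum $\mathrm{OPT}$, we prove that: i) a deterministic polynomial time algorithm achieves the ratio $O(n^{2/3}\log n)$, and more precisely deletes at most $\min\{\mathrm{OPT}+n,\ O(\sqrt n\,(\mathrm{OPT}\log n)^{3/2})\}$ links; ii) under the Exponential Time Hypothesis (ETH), no polynomial time algorithm achieves the ratio $n^{2/3-\varepsilon}$ for any fixed $\varepsilon>0$, even for single-input systems; iii) for link costs in $[1,W]$, the ratio $O(\min\{n,(nW)^{2/3}\log n\})$ is achievable, and under ETH its exponent is optimal whenever $W$ is a fixed power of $n$. The ratios in i) and ii) also hold for the matching preclusion number of bipartite graphs.

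## I. Introduction

Structural controllability depends only on which links of a network are present, not on their weights [2], [3]. This makes it a standard model for large networks whose parameters are uncertain [4], [6]. Links can fail or be attacked, so one also wants to know how far a controllable network is from an uncontrollable one. This paper considers two questions: 1) how accurately can this distance be estimated in polynomial time? 2) can a set of links that attains the estimate be found?

The effect of link failures on controllability was studied in [4], [5]. Zhang and Zhou [1] proved that finding a cheapest destructive set of links is NP-hard, even with identical costs. They reduced its approximation to that of the minimal cost 1-blocker of bipartite matchings, and named approximation algorithms as further work. The related problem of sensor removal is treated in [7].

For a graph with a perfect matching, the size of a smallest 1-blocker is the matching preclusion number [8]. It is NP-hard to compute in bipartite graphs [9], [10], and its linear relaxation is studied in [12]. The approximation results on matching interdiction in [11] concern a different objective, the value of the surviving matching. The closest work on approximation is by Chestnut and Zenklusen [13], who gave a $2(n-1)$-approximation for undirected network flow interdiction and a reduction from the densest $k$-subgraph problem. We know of no published ratio $n^{1-\Omega(1)}$, and no published polynomial lower bound, for link deletion with identical costs or for bipartite matching preclusion.

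We answer both questions, up to factors $n^{\varepsilon}$ and assuming ETH for the lower bounds. With identical costs, suppose that $n^{\beta}$ deletions suffice, where $0\le\beta<1$. Then about

$$n^{\min\{1,\ (1+3\beta)/2\}}$$

destructive deletions can be found in polynomial time (Theorem 2), and this exponent cannot be lowered (Theorem 1). The worst case is $\beta=1/3$. Under ETH, a network that can be disabled by $n^{1/3+\varepsilon}$ deletions cannot be told from one that requires $n^{1-\varepsilon}$. Both theorems extend to costs in $[1,W]$. The best ratio grows as $(nW)^{2/3}$ until it reaches $n$ at $W=\sqrt n$.

Several ingredients come from earlier work. The algorithm starts from a Lagrangian cut, as in [14], and protects links that no cheap cut can use, in the spirit of the contraction step of [13]. Its new part is an uncrossing and closure argument that turns an expensive Lagrangian cut into a cheap one. The lower bound uses the parameterized inapproximability theorem of [17] and the lossless expanders of Kalev and Ta-Shma [18]. It encodes assignments by sums, in a way reminiscent of [20], and it uses complete bipartite blocks to make deletions expensive, as in [11]. Its new part is a gap instance that expands at two different scales on the same vertex set.

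Section II fixes notation and states the problem. Section III proves the lower bound, and Section IV gives the algorithm. Section V concludes.

## II. Preliminaries and Problem Formulation

### A. Concepts in Graph Theory

Consider a simple bipartite graph with a set $\mathcal R$ of $n\ge2$ *rows*, a set $\mathcal C$ of *columns*, and rational edge costs $c(e)\in[1,W]$. For $S\subseteq\mathcal R\cup\mathcal C$, let $\delta(S)$ be the set of edges that join a row in $S$ to a column outside $S$. Put

$$c(S)=\sum_{e\in\delta(S)}c(e),\qquad b(S)=|S\cap\mathcal R|-|S\cap\mathcal C|.$$

We call $c(S)$ the cost of $S$, and we call $S$ *deficient* if $b(S)\ge1$.

Suppose that some matching covers all rows. A *1-blocker* is an edge set whose deletion destroys all such matchings. By Hall's theorem, an edge set is a 1-blocker exactly when it contains $\delta(S)$ for a deficient $S$. The minimal cost of a 1-blocker is therefore

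$$k=\min\{c(S):S\text{ is deficient}\}.$$

For unit costs and $|\mathcal C|=n$, this is the *matching preclusion number*.

The function $c$ is a directed cut function. Hence it is submodular: $c(S\cap T)+c(S\cup T)\le c(S)+c(T)$. The function $b$ satisfies the same relation with equality. For an edge set $F$, the family

$$\mathcal L_F=\{S:\delta(S)\cap F=\emptyset\}$$

is closed under union and intersection.

For $\alpha,\lambda\ge0$, one minimum cut computation minimizes $\alpha c-\lambda b$ over $\mathcal L_F$. Direct each edge from its row to its column with capacity $\alpha c(e)$, or with infinite capacity if $e\in F$. Join a source to every row, and every column to a sink, with capacity $\lambda$. The cut defined by $S\in\mathcal L_F$ has capacity $\alpha c(S)-\lambda b(S)+\lambda n$. Infinite arcs can also force given vertices into or out of $S$. The minimum of $c(S)/b(S)$ over the deficient members of $\mathcal L_F$ is then computable in polynomial time by the discrete Newton method [21].

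### B. Structural Controllability

Consider the system

$$x(t+1)=Ax(t)+Bu(t)$$

with $n$ states and $q$ inputs, and let $\bar A,\bar B$ be the zero-nonzero patterns of $A,B$. Each nonzero entry of $[\bar A,\bar B]$ is a *link*. It leads from the state or input that indexes its column to the state that indexes its row. The bipartite graph $\mathcal B(\bar A,\bar B)$ has the $n$ rows and $n+q$ columns of this matrix as vertices and the links as edges. The pair $(\bar A,\bar B)$ is *structurally controllable* if some numerical pair with this pattern is controllable.

**Lemma 1** ([2], [3]). The pair $(\bar A,\bar B)$ is structurally controllable if and only if (a) every state is reachable from an input along links, and (b) some matching of $\mathcal B(\bar A,\bar B)$ covers all rows.

### C. Problem Statement

**Link deletion problem** ([1, Problem 2]). Given a structurally controllable pair with link costs in $[1,W]$, find a set of links of minimal cost whose deletion makes the pair structurally uncontrollable.

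We denote the optimum by $\mathrm{OPT}$. Identical costs correspond to $W=1$. As observed in [1],

$$\mathrm{OPT}=\min\{T_{cut},\,k\}.\tag{1}$$

Here $k$ is the minimal cost of a 1-blocker of $\mathcal B(\bar A,\bar B)$, and $T_{cut}$ is the minimal cost of violating (a). The latter is found exactly by $n$ minimum cut computations.

ETH [15] asserts that, for some constant $c_0>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{c_0v})$. Logarithms are to base 2 unless indicated.

## III. Hardness of Approximating the Link Deletion Problem

**Theorem 1.** Assume ETH. Fix $\beta\in[0,1)$ and $\omega\in[0,1/2]$, put

$$\sigma=\min\Big\{1,\ \omega+\frac{1+3\beta}{2}\Big\},$$

and fix $0<\varepsilon<(\sigma-\beta)/2$. No polynomial time algorithm distinguishes $\mathrm{OPT}\le n^{\beta+\varepsilon}$ from $\mathrm{OPT}\ge n^{\sigma-\varepsilon}$ on structurally controllable single-input systems with $n$ states and link costs in $[1,n^\omega]$.

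The proof first turns a constraint satisfaction instance into a pair of bipartite graphs, and then turns that pair into a network.

We start from the following theorem of Guruswami, Lin, Ren, Sun and Wu [17], which derives the hypothesis of [16] from ETH. Consider instances with $m$ variables over an alphabet $\Sigma$ of size $N$, and one binary constraint on each edge of a graph on the variables. Under ETH there is $\varepsilon_0>0$ such that no algorithm with running time $f(m)N^{O(1)}$, for any computable $f$, distinguishes satisfiable instances from instances in which every assignment violates at least an $\varepsilon_0$ fraction of the constraints.

Choose $t$ with $(1-\varepsilon_0)^t\le1/40$, and take the conjunctions of all $t$-tuples of constraints as new constraints. With $r=2t$ this gives the following form.

**Lemma 2.** Assume ETH. There is a constant $r$ with the following property. For instances with $J\le m^r$ constraints, each on at most $r$ variables, no $f(m)N^{O(1)}$ time algorithm distinguishes satisfiable instances (*yes-instances*) from instances in which every assignment satisfies at most $J/40$ constraints (*no-instances*).

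We may assume that $N$ exceeds any given constant and that $m\le\log\log N$. Indeed, adding symbols that satisfy no constraint changes neither case, and it affects running times only by a function of $m$.

The next lemma is a version of the expander theorem of [18], which builds on [19]. We include its short proof.

**Lemma 3.** Let $p$ be a prime, and let $s,d,D$ be positive integers with $sdD\le p$. Let $\mathcal F\subseteq\mathbb F_p[\xi]$ be a set of polynomials of degree less than $D$, with $p|\mathcal F|<d^s$. For uniform $y\in\mathbb F_p$,

$$\mathbb E_y\,\big|\{f\bmod(\xi-y)^s:f\in\mathcal F\}\big|\ \ge\ (1-sdD/p)\,|\mathcal F|.$$

**Proof:** Assume $\mathcal F\ne\emptyset$. For $Q\in\mathbb F_p[Y_0,\dots,Y_{s-1}]$ with all individual degrees less than $d$, write $Q[f]=Q(f,f',\dots,f^{(s-1)})$. This polynomial has degree less than $sdD\le p$. Requiring $Q[f]=0$ for all $f\in\mathcal F$ imposes fewer than $d^s$ linear conditions on the $d^s$ coefficients of $Q$. So there is a nonzero solution $Q_0$.

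While $Q_j$ is not constant, let $Q_{j+1}$ be its partial derivative with respect to its variable of largest index. All exponents are less than $p$, so the sequence ends in a nonzero constant. Define the *level* of $f$ as the largest $j$ with $Q_0[f]=\dots=Q_j[f]=0$. List $\mathcal F$ in order of nonincreasing level.

Let $f$ have level $j$, and let $Y_i$ be the variable of largest index in $Q_j$. Suppose that an earlier polynomial $\tilde f$ satisfies $\tilde f\equiv f\pmod{(\xi-y)^s}$. Then $Q_j[\tilde f]=Q_j[f]=0$, and $y$ is a root of $\tilde f-f$ of some multiplicity $\mu$ with $s\le\mu<p$. For $l\le i$, it is a root of $(\tilde f-f)^{(l)}$ of multiplicity exactly $\mu-l\ge1$. Taylor expansion of $Q_j$ gives

$$0=Q_j[\tilde f]-Q_j[f]\equiv Q_{j+1}[f]\cdot(\tilde f-f)^{(i)}\pmod{(\xi-y)^{\mu-i+1}},$$

since all other terms vanish at $y$ to order at least $\mu-i+1$. Hence $y$ is a root of the nonzero polynomial $Q_{j+1}[f]$.

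Thus $f$ shares its residue with an earlier polynomial for fewer than $sdD$ values of $y$. Summing over $f$ proves the lemma. ∎

**Lemma 4** (expansion at two scales). Fix an integer $a_0\ge1$, and put $K=N^{a_0}$, $K_1=K^2$ and $K_2=K$. From an instance as above one can construct, in time $N^{O(1)}$, sets $V_0,V_1,V_2$ and bipartite graphs between $V_0$ and $V_i$ for $i=1,2$, such that

$$|V_0|\le K_1N^{r+2},\qquad K_i\le|V_i|\le K_iN^2,$$

and the neighborhoods $\Gamma_i(\Lambda)\subseteq V_i$ of sets $\Lambda\subseteq V_0$ satisfy:

i) for a yes-instance, some nonempty $\Lambda$ has $|\Gamma_1(\Lambda)|=|\Gamma_2(\Lambda)|=|\Lambda|\le N$;

ii) for a no-instance, every $\Lambda$ has $|\Gamma_i(\Lambda)|\ge10\min\{|\Lambda|,K_i\}$ for $i=1,2$.

**Proof:** *Parameters.* Choose a prime $p=\Theta(2^{\sqrt{\log N}})$, and put $d=\lfloor p/\log^3N\rfloor$ and $\eta=1/\log N$. Let $s_i$ be the least integer with $d^{s_i}>pK_i$, and put $D=s_1+\lceil\log N\rceil$. Then $s_2\le s_1=O(\sqrt{\log N})$. For large $N$ we have

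$$s_1dD/p\le\eta,\qquad mJ\eta\le1/4,\qquad P:=Jp^{m+1}\le N,$$

$$K_i\le p^{s_i}\le dpK_i\,(p/d)^{s_i}\le K_iN.$$

Let $G_i$ be the additive group of polynomials over $\mathbb F_p$ of degree less than $s_i$. Identify $\Sigma$ with a set of polynomials of degree less than $\lceil\log N\rceil$. For $y\in\mathbb F_p$ and $a\in\Sigma$, define

$$\chi_y(a)=\xi^{s_1}a\bmod(\xi-y)^{s_1}\ \in G_1.$$

For $z\in G_1$, the sum $z+\chi_y(a)$ is the residue of $z+\xi^{s_1}a$, and the latter polynomial determines $(z,a)$. Lemma 3 therefore gives

$$\mathbb E_y\,|\{z+\chi_y(a):(z,a)\in\mathcal F\}|\ge(1-\eta)|\mathcal F|\tag{2}$$

for every $\mathcal F\subseteq G_1\times\Sigma$ with $|\mathcal F|\le K_1$.

*Construction.* Let constraint $j$ have scope $I_j$ and set of allowed tuples $\mathcal A_j\subseteq\Sigma^{I_j}$. Put $\Omega=\{1,\dots,J\}\times\mathbb F_p^m\times\mathbb F_p$, so that $|\Omega|=P$. Define

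$$V_0=\{(j,x,y;z,a):(j,x,y)\in\Omega,\ z\in G_1,\ a\in\mathcal A_j\},\qquad V_i=\Omega\times G_i.$$

For every $(j',x',y')\in\Omega$ such that $x'$ agrees with $x$ outside $I_j$, join $(j,x,y;z,a)$ to

$$(j',x',y';z')\in V_1\quad\text{and}\quad\big(j',x',y';z'\bmod(\xi-y')^{s_2}\big)\in V_2,$$

where $z'=z+\sum_{l\in I_j}\chi_{x'_l}(a_l)$. The size bounds follow from the choice of parameters.

*Proof of i).* Let $a^*$ be a satisfying assignment. For each $(j,x,y)\in\Omega$, put into $\Lambda$ the vertex with $a=a^*|_{I_j}$ and $z=\sum_{l\notin I_j}\chi_{x_l}(a^*_l)$. Every neighbor with index $(j',x',y')$ arises from the same value $z'=\sum_{l=1}^m\chi_{x'_l}(a^*_l)$. So all three sets have exactly $P$ elements.

*Proof of ii).* By monotonicity of $\Gamma_i$, it suffices to treat sets with $|\Lambda|\le K_i$. Suppose first that $|\Lambda|\le K_1$.

Let $\Lambda_j(x)$ be the set of pairs $(z,a)$ such that $(j,\tilde x,y;z,a)\in\Lambda$ for some $y$ and some $\tilde x$ that agrees with $x$ outside $I_j$. This set does not depend on the coordinates of $x$ in $I_j$. With $\mu=\mathbb E_{j,x}|\Lambda_j(x)|$, we have

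$$\sum_j|\Lambda_j(x)|\le|\Lambda|\le P\mu\quad\text{for every }x.$$

Let $Z_j(x)$ be the image of $\Lambda_j(x)$ under $(z,a)\mapsto z+\sum_{l\in I_j}\chi_{x_l}(a_l)$, and let $Z(x)=\bigcup_jZ_j(x)$. Then $|\Gamma_1(\Lambda)|=P\,\mathbb E_x|Z(x)|$.

Absorb the terms $\chi_{x_l}(a_l)$ into $z$ one at a time, discarding $a_l$ each time. Before each step, the current set is independent of the next coordinate $x_l$. Apply (2) separately for each value of the other remaining entries of $a$. This gives

$$\mathbb E_{j,x}|Z_j(x)|\ge(1-m\eta)\mu\ge3\mu/4.\tag{3}$$

For each variable $l$, define

$$\mathcal F_l(x)=\Big\{\Big(z+\sum_{l'\in I_j\setminus\{l\}}\chi_{x_{l'}}(a_{l'}),\ a_l\Big):\ l\in I_j,\ (z,a)\in\Lambda_j(x)\Big\}.$$

This set does not depend on $x_l$, and its size is at most $\sum_j|\Lambda_j(x)|\le K_1$. Call $z'\in Z(x)$ *ambiguous* if, for some $l$, it has two preimages in $\mathcal F_l(x)$ under $(z,a)\mapsto z+\chi_{x_l}(a)$. By (2), the expected number of ambiguous elements is at most $m\eta J\mu\le\mu/4$.

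Suppose that $z'$ is not ambiguous. For each $j$ with $z'\in Z_j(x)$, choose a preimage $(z^j,a^j)\in\Lambda_j(x)$. If a variable $l$ lies in two of these scopes, the two resulting elements of $\mathcal F_l(x)$ both map to $z'$, so they coincide. The tuples $a^j$ therefore agree on common variables and extend to one assignment. Hence $z'$ lies in at most $J/40$ of the sets $Z_j(x)$. Together with (3), this gives

$$3\mu/4\le\mathbb E_x|Z(x)|/40+\mu/4.$$

So $\mathbb E_x|Z(x)|\ge20\mu$, and $|\Gamma_1(\Lambda)|\ge20|\Lambda|$.

If moreover $|\Lambda|\le K_2$, then $|Z(x)|\le K_2$ for every $x$. Applying Lemma 3 with $s=s_2$ to each $Z(x)$ gives $|\Gamma_2(\Lambda)|\ge(1-\eta)|\Gamma_1(\Lambda)|\ge10|\Lambda|$. ∎

We next build a bipartite graph $\mathcal G$ from the graphs of Lemma 4 and two positive integers $w$ and $W$. A *block of size $t$* consists of $t$ rows and $t+w$ columns, with all edges between them. The graph $\mathcal G$ has the following parts.

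- Each vertex of $V_1$ gives a *light block* of size $0$, that is, $w$ columns.
- Each vertex of $V_2$ gives a *heavy block* of size $\theta=3wK$.
- Each $v\in V_0$ gives $4w$ *main rows*. Each of them is joined to all columns of the blocks of $\Gamma_1(v)$ and $\Gamma_2(v)$, and to one new *private column*.
- There is one *hub block* of size $wK^2$. Its columns are joined to every row of $\mathcal G$.

The edge from a main row to its private column costs $1$, and every other edge costs $W$. Put

$$\tau=\min\{wK^2,\ Ww^2K/2\}.$$

**Lemma 5.** For a yes-instance, $\mathcal G$ has a deficient set of cost at most $4wN$. For a no-instance, every set $S$ that contains a row and has $b(S)\ge0$ costs at least $\tau$.

**Proof:** For a yes-instance, take $\Lambda$ from Lemma 4 i). Let $S$ consist of the main rows of $\Lambda$, the blocks of $\Gamma_1(\Lambda)$ and $\Gamma_2(\Lambda)$, and the hub. Then $b(S)=4w|\Lambda|-2w|\Lambda|-w\ge1$. Only private edges leave $S$, so $c(S)=4w|\Lambda|\le4wN$.

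For a no-instance, let $S$ contain a row and have cost $c_S<\tau$. We show that $b(S)<0$. For a block of size $t$, let $\rho$ be the number of its rows in $S$, and let $\zeta$ be the number of its columns outside $S$. The block contributes $\rho+\zeta-t-w$ to $b(S)$, and it contains $\rho\zeta$ edges of $\delta(S)$.

*The hub.* At least $\max\{\rho,1\}\,\zeta$ edges of $\delta(S)$ end in hub columns. If $\rho+\zeta>wK^2$, then $\zeta\ge1$ and this number is at least $\rho+\zeta-1\ge wK^2\ge\tau$, a contradiction. So the hub contributes at most $-w$.

*The other blocks.* Call a block *paid* if at least half of its columns lie in $S$. Let $\pi_1$ and $\pi_2$ be the numbers of paid light and paid heavy blocks. The light blocks together contribute at most $-w\pi_1/2$.

Every heavy block contributes at most $\rho\zeta/\theta$, because $(\theta+w-\rho)(\theta+w-\zeta)\ge0$. A paid heavy block has $\zeta\le(\theta+w)/2\le2\theta/3$. If it has $\rho+\zeta>\theta$, then $\rho>\theta/3$, and so $\rho+\zeta-\theta\le\zeta\le3\rho\zeta/\theta$. Thus a paid heavy block contributes at most $-w+3\rho\zeta/\theta$. The products $\rho\zeta$ sum to at most $c_S/W$, and $3c_S/(W\theta)<w/2$.

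Let $M$ be the number of main rows in $S$ whose private column is outside $S$. Main rows and private columns together contribute at most $M$. Summing all contributions gives

$$b(S)<M-w\pi_1/2-w\pi_2-w/2.\tag{4}$$

*The main rows.* Let $\Lambda^{(i)}$ be the set of $v\in V_0$ for which all blocks of $\Gamma_i(v)$ are paid. By Lemma 4 ii), $\pi_i\ge10\min\{|\Lambda^{(i)}|,K_i\}$.

A main row in $S$ whose vertex is outside $\Lambda^{(2)}$ has at least $\theta/2$ edges of cost $W$ in $\delta(S)$. There are at most $2c_S/(W\theta)<w/3$ such rows. Likewise, at most $2c_S/(Ww)<wK$ main rows in $S$ have their vertex outside $\Lambda^{(1)}$. One of the following cases holds.

1. If $|\Lambda^{(2)}|\le K$, then $M\le4w|\Lambda^{(2)}|+w/3\le w\pi_2+w/2$.
2. If $|\Lambda^{(2)}|>K$ and $|\Lambda^{(1)}|\le K^2$, then $M\le4w|\Lambda^{(1)}|+wK\le w\pi_1/2+w\pi_2$.
3. If $|\Lambda^{(1)}|>K^2$, then $M\le c_S<wK^2\le w\pi_1/2$.

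In each case, (4) gives $b(S)<0$. ∎

**Proof of Theorem 1:** The graph $\mathcal G$ has $w(|V_1|+|V_2|+1)$ more columns than rows. Add *filler rows*, joined to all columns by edges of cost $W$, until there are $n$ rows and $n+1$ columns. The number of filler rows is $f_0\ge wK^2\ge\tau$. By Lemma 4, for large $N$,

$$wK^2\le n\le wK^2N^{r+3}.$$

Let one hub column be the input, and identify the other columns with the $n$ states in any order. This defines a pair $(\bar A,\bar B)$ whose single input has a link to every state. Match main rows to their private columns, block rows inside their blocks, and filler rows to unused columns. By Lemma 1, the pair is structurally controllable.

For a yes-instance, Lemma 5 gives $\mathrm{OPT}\le4wN$.

For a no-instance, let $E'$ be a set of links whose deletion destroys structural controllability. Then $E'\supseteq\delta(S)$ for some $S$ that contains a row and has $b(S)\ge0$. If condition (b) of Lemma 1 fails, this follows from Hall's theorem. If condition (a) fails, take the rows and columns of the unreachable states.

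If $S$ contains no filler row, then $c(S)\ge\tau$ by Lemma 5. Otherwise, let $S$ contain $f\ge1$ filler rows and omit $\zeta$ columns. Since $b(S)\ge0$, we have $\zeta\ge1$, and $S$ omits at most $\zeta-1$ rows. Hence

$$c(S)\ge f\zeta\ge f+\zeta-1\ge f_0\ge\tau.\tag{5}$$

In both cases $E'$ costs at least $\tau$, so $\mathrm{OPT}\ge\tau$.

Now fix a large integer $\nu$, and choose

$$w=N^{\lceil\beta\nu\rceil},\qquad K=N^{\lceil(1-\beta)\nu/2\rceil},\qquad W=N^{\lfloor\omega\nu\rfloor}.$$

Then $N^\nu\le n\le N^{\nu+r+6}$ and $W\le n^\omega$. Also $4wN\le N^{\beta\nu+3}$ and $\tau\ge N^{\sigma\nu-2}$. If $\nu$ is large in terms of $r$ and $\varepsilon$, these bounds give $4wN\le n^{\beta+\varepsilon}$ and $\tau\ge n^{\sigma-\varepsilon}$.

The construction takes time $N^{O(1)}$, with an exponent independent of $m$. A polynomial time algorithm that separates the two cases would therefore contradict Lemma 2. ∎

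**Corollary 1.** Assume ETH, and fix $\varepsilon>0$ and $\omega\in[0,1/2]$. The link deletion problem with costs in $[1,n^\omega]$ has no polynomial time $n^{2(1+\omega)/3-\varepsilon}$-approximation, even with a single input. The matching preclusion number of bipartite graphs with $n$ vertices on each side has no polynomial time $n^{2/3-\varepsilon}$-approximation.

**Proof:** We may assume that $\varepsilon$ is small. Apply Theorem 1 with $\varepsilon/3$ and $\beta=(1-2\omega)/3$, for which $\sigma=1$.

For the second statement, take $\omega=0$ and add one more filler row. The resulting graph has a perfect matching, and the bound for yes-instances is unchanged. A deficient set that omits $\zeta$ columns now omits at most $\zeta-1$ rows. So Lemma 5 and (5) give the same bound for no-instances. ∎

## IV. Approximation Algorithm for the Link Deletion Problem

We now show that the exponents of Section III are attained.

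**Theorem 2.** For link costs in $[1,W]$, a deterministic polynomial time algorithm approximates the link deletion problem within the ratio

$$O\big(\min\{n,\ (nW)^{2/3}\log n\}\big).$$

For identical costs, it deletes at most

$$\min\big\{\mathrm{OPT}+n,\ O\big(\sqrt n\,(\mathrm{OPT}\log n)^{3/2}\big)\big\}$$

links. The bounds do not depend on the number of inputs.

By (1), it suffices to find a cheap deficient set. Algorithm 1 does this from a guess $\gamma$ of the optimum $k$.

The algorithm starts from a deficient set $Z$ of least cost per unit of deficiency. It arranges that every edge of $\delta(Z)$ also leaves a cheap, nearly balanced set that is nested with $Z$. It then merges a few of these sets into a set $U$ that almost absorbs all of them. What remains of each set is small, and small vertex sets span few edges because the graph is simple.

---

**Algorithm 1: Finding a cheap deficient set**

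**Input:** A bipartite graph with a matching that covers all rows, edge costs in $[1,W]$, and a number $\gamma$.

**Output:** The cheapest deficient set among the recorded sets.

1. Record $\{i\}$ for every row $i$. Set $F=\emptyset$.
2. Stop if $\mathcal L_F$ has no deficient member. Otherwise, find a deficient $Z\in\mathcal L_F$ that minimizes $\lambda=c(Z)/b(Z)$. Put $g=c-\lambda b$ and $h=c+g$. For each edge $e\notin F$, find a minimizer $S_e$ of $h$ over $\{S\in\mathcal L_F:e\in\delta(S)\}$. If some $S_e$ does not exist or has $h(S_e)>2\gamma$, add that edge $e$ to $F$ and repeat this step.
3. While there are $e\in\delta(Z)$ and a deficient $Z'\in\{Z\cap S_e,\ Z\cup S_e\}$ with $c(Z')\le\frac23c(Z)$, replace $Z$ by $Z'$. Record the final $Z$.
4. Put $H=4\gamma(1+\lceil\log_{3/2}n\rceil)$ and $\kappa=\lceil H/\lambda\rceil$. Stop if $c(Z)\le6\gamma$ or $\kappa>n$. Otherwise, put $\ell=\lceil\sqrt{\kappa n}\rceil$ and $t=1+\lfloor n/\ell\rfloor$. For $e\in\delta(Z)$, let $T_e$ be the cheaper of $Z\cap S_e$ and $Z\cup S_e$. Call $e$ *inner* in the first case and *outer* in the second.
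5. For each of the two classes that is nonempty, do the following with the notation of Table I. Here $e$ ranges over the class.
   - a) Let $U$ minimize $h$ over $\mathcal L'$. While some $D_e$ contains more than $\ell$ rows, update $U$ using $e$.
   - b) If some $D_e$ contains at least $\kappa+1$ rows, add $\kappa+1$ of them to $A_e$ and record the result.
   - c) Otherwise, if there are at least $t\kappa+1$ distinct pivots, move $t\kappa+1$ of them and record the result.

---

**Table I.** Notation for Step 5.

| | Inner edges | Outer edges |
|---|---|---|
| $\mathcal L'$ | $\{S\in\mathcal L_F:S\subseteq Z\}$ | $\{S\in\mathcal L_F:S\supseteq Z\}$ |
| $D_e$ | $T_e\setminus U$ | $U\setminus T_e$ |
| $A_e$ | $T_e\cap U$ | $T_e$ |
| Update of $U$ | minimize $h$ over $S\in\mathcal L'$ with $S\supseteq U\cup T_e$ | minimize $h$ over $S\in\mathcal L'$ with $S\subseteq U\cap T_e$ |
| Pivot of an edge $e\notin\delta(U)$ | its row | its column |
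| Moving a pivot | add it to $U$ | remove it from $U$ |

In the next three lemmas we assume $k\le\gamma<2k$, and $S^*$ denotes a deficient set of cost $k$.

**Lemma 6.** Throughout Step 2, we have $S^*\in\mathcal L_F$ and $1\le\lambda\le k$. The functions $g$ and $h$ are submodular, and every $S\in\mathcal L_F$ satisfies

$$g(S)\ge0,\qquad h(S)\ge\max\{c(S),\ g(S),\ \lambda|b(S)|\}.\tag{6}$$

**Proof:** Initially $S^*\in\mathcal L_F$. Suppose that this holds at the start of a repetition. Then $\lambda\le k$. A matching that covers all rows has at least $b(S)$ edges in $\delta(S)$, so $\lambda\ge1$.

For deficient $S\in\mathcal L_F$, the choice of $\lambda$ gives $g(S)\ge0$. For other sets, $g(S)\ge0$ because $b(S)\le0$. The rest of (6) follows from $h=c+g$ and $\lambda b=c-g$. Submodularity is inherited from $c$.

Finally, $h(S^*)\le2k\le2\gamma$. So no edge of $\delta(S^*)$ is added to $F$, and $S^*$ stays in $\mathcal L_F$. ∎

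From now on, $F$, $\lambda$, $g$ and $h$ have their final values. Since $g$ and $h$ are submodular and nonnegative on $\mathcal L_F$,

$$\max\{\phi(S\cap T),\ \phi(S\cup T)\}\le\phi(S)+\phi(T)\tag{7}$$

for $\phi\in\{g,h\}$ and $S,T\in\mathcal L_F$.

**Lemma 7.** After Step 3, $c(Z)\le\lambda n$. If the algorithm does not stop in Step 4, then every $e\in\delta(Z)$ satisfies $e\in\delta(T_e)$ and $h(T_e)\le H$.

**Proof:** At the start of Step 3, $g(Z)=0$ and $c(Z)=\lambda b(Z)\le\lambda n$. The set $Z$ remains a deficient member of $\mathcal L_F$, so $c(Z)\ge\lambda$ throughout. Hence there are at most $\log_{3/2}n$ replacements. By (6) and (7), each of them increases $g(Z)$ by at most $2\gamma$. At the end, $g(Z)\le2\gamma\log_{3/2}n$.

Suppose that $c(Z)>6\gamma$, and let $e\in\delta(Z)$. The row of $e$ lies in both $Z$ and $S_e$, and its column lies in neither. So $e\in\delta(T_e)$. By submodularity,

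$$c(T_e)\le\tfrac12\big(c(Z)+c(S_e)\big)\le\tfrac12c(Z)+\gamma\le\tfrac23c(Z).$$

Since Step 3 has ended, $T_e$ is not deficient. Thus $b(T_e)\le0$, which means $c(T_e)\le g(T_e)$. It follows that

$$h(T_e)\le2g(T_e)\le2\big(g(Z)+2\gamma\big)\le H.\qquad∎$$

Put $W'=\max\{W,\lambda\}$ and $\Psi=W'\kappa^{3/2}\sqrt n$.

**Lemma 8.** For each class treated in Step 5, either a deficient set of cost $O(\Psi)$ is recorded, or the edges of the class have total cost $O(\Psi)$.

**Proof:** Since $\kappa\le n$, we have $\kappa\le\ell\le2\sqrt{\kappa n}$ and $t\le2\sqrt{n/\kappa}$. Also $H\le\kappa W'$.

Every $T_e$ of the class belongs to $\mathcal L'$, so initially $h(U)\le H$. By (7), each update increases $h(U)$ by at most $H$. The set $U$ grows in the inner case and shrinks in the outer case, each time by more than $\ell$ rows. Hence at the end of Step 5a,

$$c(U)\le h(U)\le tH,\qquad b(U)\ge-t\kappa.\tag{8}$$

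We claim that every $e$ in the class satisfies

$$h(A_e)\le H,\qquad h(A_e\cup D_e)\le H.\tag{9}$$

In the inner case, the two sets in (9) are $T_e\cap U$ and $T_e$. The set $U\cup T_e$ was feasible in the last minimization that defined $U$, so $h(U\cup T_e)\ge h(U)$. Submodularity now gives $h(U\cap T_e)\le h(T_e)\le H$.

In the outer case, the two sets are $T_e$ and $T_e\cup U$. The set $U\cap T_e$ was feasible in the last minimization, so $h(U\cap T_e)\ge h(U)$. This gives $h(U\cup T_e)\le h(T_e)\le H$, and (9) is proved.

The sets $A_e$ and $D_e$ are disjoint. By (6) and (9),

$$b(A_e)\ge-\kappa,\qquad|b(D_e)|\le2\kappa.\tag{10}$$

*Case 1: some $D_e$ has at least $\kappa+1$ rows.* By (10), the set recorded in Step 5b is deficient. Since Step 5a has ended, $D_e$ has at most $\ell$ rows, and therefore at most $\ell+2\kappa\le3\ell$ columns. An edge that leaves the recorded set lies in $\delta(A_e)$, lies in $\delta(A_e\cup D_e)$, or joins one of the added rows to a column of $D_e$. So the cost is at most

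$$2H+3(\kappa+1)\ell W=O(\Psi).$$

*Case 2: every $D_e$ has at most $\kappa$ rows.* By (10), every $D_e$ has at most $3\kappa$ columns. Let $e\notin\delta(U)$ be an edge of the class, with pivot $v$.

If $e$ is inner, its column is outside $Z$ and hence outside $U$. So its row $v$ is outside $U$, and $v\in T_e$. Let $E_v$ be the set of edges from $v$ to columns outside $U$. Each of them ends in $D_e$ or lies in $\delta(T_e)$.

If $e$ is outer, its row is in $Z$ and hence in $U$. So its column $v$ is in $U$, and $v\notin T_e$. Let $E_v$ be the set of edges from rows in $U$ to $v$. Each of them starts in $D_e$ or lies in $\delta(T_e)$.

In both cases, $E_v$ depends only on $v$, contains $e$, and has cost at most $3\kappa W+H\le4\kappa W'$. Moving a set of pivots raises $b$ by their number, and it adds to $\delta(U)$ only edges of their sets $E_v$.

If there are at least $t\kappa+1$ pivots, then by (8) the set recorded in Step 5c is deficient. Its cost is at most

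$$tH+4(t\kappa+1)\kappa W'=O(\Psi).$$

Otherwise, the whole class is contained in the union of $\delta(U)$ and at most $t\kappa$ sets $E_v$. Its total cost obeys the same bound. ∎

**Proof of Theorem 2:** Run Algorithm 1 on $\mathcal B(\bar A,\bar B)$ for $\gamma=1,2,4,\dots$, up to twice the total link cost. Let $S$ be the cheapest deficient set found. Return $\delta(S)$ or an optimal cut for $T_{cut}$, whichever is cheaper.

For any $\gamma$, Step 2 is repeated at most once per edge, Step 3 makes $O(\log n)$ replacements, and Step 5a makes at most $n$ updates. All minimizations are of the kinds described in Section II-A. So the running time is polynomial.

If $T_{cut}\le k$, the output is optimal. Otherwise $\mathrm{OPT}=k$, and we consider the run with $k\le\gamma<2k$.

If this run stops in Step 4, then either $c(Z)\le6\gamma\le2\lambda\kappa$ or $c(Z)\le\lambda n\le\lambda\kappa$. In both cases $c(Z)=O(\Psi)$. If it does not stop, then by Lemma 8 it records a deficient set of cost $O(\Psi)$ in Step 5, or both classes have cost $O(\Psi)$. In the latter case $c(Z)=O(\Psi)$. Together with Lemma 7,

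$$c(S)\le\min\{\lambda n,\ O(\Psi)\}.$$

By Lemma 6, $\lambda n\le kn$, which gives the ratio $n$. Next, $W'\le\lambda W$ and $\lambda\kappa\le H+\lambda=O(k\log n)$. Using $\min\{x,y\}\le x^{1/3}y^{2/3}$, we obtain

$$c(S)=O\Big((\lambda n)^{1/3}\big(\lambda W\kappa^{3/2}\sqrt n\big)^{2/3}\Big)=O\big(\lambda\kappa\,(nW)^{2/3}\big)=O\big(k\,(nW)^{2/3}\log n\big).$$

For $W=1$ we have $W'=\lambda\ge1$, so

$$\Psi\le(\lambda\kappa)^{3/2}\sqrt n=O\big(\sqrt n\,(k\log n)^{3/2}\big).$$

Finally, $S^*$ contains a row $i$ and at most $n-1$ columns. With unit costs, $i$ therefore has degree at most $k+n-1$. The set $\{i\}$ was recorded in Step 1, so $c(S)\le k+n$. ∎

The analysis of Algorithm 1 used only the bipartite graph. Combining it with Corollary 1 gives the following conclusion.

**Corollary 2.** The link deletion problem with identical costs and the bipartite matching preclusion problem both admit polynomial time $O(n^{2/3}\log n)$-approximations. Under ETH, neither admits a polynomial time $n^{2/3-\varepsilon}$-approximation for any fixed $\varepsilon>0$.

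**Remark 1.** For $F=\emptyset$, the ratio $\lambda$ is a fractional relaxation of the kind studied in [12]. It can be smaller than $k$ by a factor $\Omega(n)$, even with unit costs. For even $n$, join $n$ rows to the same $n/2$ columns and give each row one private column. Then $k=n/2+1$, while $\lambda\le2$. So Theorem 2 cannot be obtained by comparison with this relaxation alone.

**Remark 2.** The three candidates produced in Steps 5b, 5c and 3 correspond to the three cases in the proof of Lemma 5. Take $W=1$ and ignore factors $n^{\varepsilon}$. For heavy blocks of size $\ell$, an attacker has three options:

- detach $k$ rows from heavy blocks, at cost $k\ell$;
- take all $n/\ell$ heavy blocks and detach $kn/\ell$ rows from their light blocks, at cost $k^2n/\ell$;
- take all blocks and delete private edges only, at cost $n$.

The three costs coincide at $k=n^{1/3}$ and $\ell=n^{2/3}$. This is where the exponent $2/3$ comes from.

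## V. Conclusions

The number of link failures that separates a network from structural uncontrollability can be approximated within $O(n^{2/3}\log n)$ in polynomial time. Under ETH, the exponent $2/3$ is optimal. The upper and lower exponents also agree at every scale $\mathrm{OPT}\approx n^\beta$ with identical costs and $0\le\beta<1$, and for every polynomial range of link costs.

Three questions remain open. The lower bound uses ETH only through Lemma 2, and we do not know whether $\mathrm P\ne\mathrm{NP}$ alone yields the exponent $2/3$. We do not know whether the logarithmic factor, which arises in Step 3 of Algorithm 1, can be removed. Finally, the algorithm relies on Hall's theorem and does not cover matching preclusion in nonbipartite graphs.
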